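# An elementary proof of the maximal deviation theorem in ordinary smooth density deconvolution

Claude

*Autonomous unpublished manuscript*

**Summary.** Bissantz, Dümbgen, Holzmann and Munk (2007) showed that the standardized maximal deviation of a deconvolution kernel estimator from its mean, over a compact interval, has a Gumbel limit. Their theorem concerns ordinary smooth errors and bandwidths with $h\to0$ and $nh/\log^3(n)\to\infty$, under regularity conditions on the kernel, the error density and the density of the observations. Its proof rests on the Komlós–Major–Tusnády approximation and on extreme value theory for Gaussian processes. We prove the theorem without either, for the same bandwidths and under weaker regularity conditions. One exponential inequality shows that high peaks are isolated and nearly parabolic. Such peaks can be counted by an integral whose mean depends only on one-dimensional distributions, and the only normal approximation that is needed concerns a single real random variable.

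*Keywords*: Confidence band; Deconvolution; Gumbel distribution; Maximal deviation; Poissonization; Sojourn time

## 1. Introduction

A confidence band for a density is calibrated by the distribution of the largest standardized error of an estimator. For kernel estimators the limit of this distribution was found by Bickel and Rosenblatt (1973). Bissantz *et al.* (2007) obtained the corresponding result, their theorem 1, for independent and identically distributed observations

$$X_i=Z_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Here $Z_i$ has the unknown density $f$, the error $\varepsilon_i$ is independent of $Z_i$ and has a known ordinary smooth density $\psi$, and so $X_i$ has density $g=f*\psi$.

The usual proof of such theorems has two deep ingredients. The strong approximation of Komlós *et al.* (1975) replaces the empirical process by a Brownian bridge. After further reductions, a limit theorem for the maximum of a stationary Gaussian process is applied. This is the route of Bissantz *et al.* (2007); see also Giné *et al.* (2004) and Giné and Nickl (2010). The approximation of Chernozhukov *et al.* (2014), which Kato and Sasaki (2018) applied to deconvolution, is an alternative to the first ingredient, but a Gumbel limit then still requires the second. Maxima of approximately Gaussian processes have also been studied directly. Chan and Lai (2006) used conditional limit theorems for the field near a high point, Nardi *et al.* (2008) used a likelihood ratio identity, and Liu and Wu (2010) treated kernel estimators for time series by blocking and multivariate normal approximation.

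The proof in this paper needs no Gaussian process and no approximation of a joint distribution. It starts from the identity

$$\int_{\{s:\;bs^2/2<m\}}(m-bs^2/2)^{-1/2}\,ds=\pi(2/b)^{1/2},\qquad b,m>0,$$

whose right-hand side does not depend on $m$. If the excursions of a process above a level are parabolas of known curvature, then integrating the overshoot to the power $-\tfrac12$ counts them, whatever their heights. The mean of this integral is determined by the marginal distributions. After Poissonization and truncation of the kernel, distant stretches of the process are independent, and the Gumbel law follows by multiplying probabilities.

Several of these ideas are classical. The closest earlier work is that of Berman (1974, 1982), who derived tails of maxima from sojourn times and already considered integrals of general functions of the overshoot. The parabolic shape of high Gaussian excursions goes back to Kac and Slepian (1959), and it is used heuristically in Aldous (1989). Poissonization is due to Kac (1949), and exponential tilting is the method of Cramér (1938). Our first-order bounds on suprema are of the kind found in Woodroofe (1967) and Deheuvels and Mason (1992). What we add is the way in which these are combined: first-order bounds alone fix the shape of a peak, and the exponent $-\tfrac12$ removes the need for the distribution of a sojourn time.

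Section 2 introduces the estimator. Section 3 states the limit theorem and compares it with the original. The proofs are in Appendix A.

## 2. The estimator and its limiting kernel

Write $\Phi_\psi(t)=\int\psi(x)\exp(itx)\,dx$, and similarly for other functions. As in Bissantz *et al.* (2007), we suppose throughout that $\Phi_\psi$ has no zeros and that

$$t^\beta\,\Phi_\psi(t)\to C_\varepsilon,\qquad t\to\infty, \tag{2}$$

with $\beta>0$ and $C_\varepsilon\in\mathbb C\setminus\{0\}$. Fix an integer $j\ge0$ and a kernel $k$ for which $\Phi_k$ is real, symmetric, bounded and compactly supported. The deconvolution estimator of $f^{(j)}$ with bandwidth $h=h_n$ (see Stefanski and Carroll (1990)) is

$$\hat f_n^{(j)}(t)=\frac1{nh^{j+1}}\sum_{i=1}^nK_n^{(j)}\Big(\frac{t-X_i}h\Big),\qquad K_n^{(j)}(x)=\frac1{2\pi}\int(-it)^je^{-itx}\frac{\Phi_k(t)}{\Phi_\psi(t/h)}\,dt. \tag{3}$$

The limiting form of $h^\beta K_n^{(j)}$ is

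$$K^{(j)}(x)=\operatorname{Re}\Big\{\frac1{\pi C_\varepsilon}\int_0^\infty(-it)^je^{-itx}\,t^\beta\,\Phi_k(t)\,dt\Big\}. \tag{4}$$

We write $\|\cdot\|_2$ for the norm of $L_2(\mathbb R)$, $\|\cdot\|_I$ for the supremum norm on an interval $I$, and $|I|$ for the length of $I$. By Parseval's formula, the constants of Bissantz *et al.* (2007) are

$$
\begin{aligned}
C_{K,1}&=\|K^{(j)}\|_2^2=\frac1{2\pi|C_\varepsilon|^2}\int|t|^{2(\beta+j)}\Phi_k^2(t)\,dt,\\
C_{K,2}&=\frac{\|K^{(j+1)}\|_2^2}{\|K^{(j)}\|_2^2}=\frac{\int|t|^{2(\beta+j+1)}\Phi_k^2(t)\,dt}{\int|t|^{2(\beta+j)}\Phi_k^2(t)\,dt}.
\end{aligned}\tag{5}
$$

## 3. The limit theorem

The standardized deviation is

$$Y_n^{(j)}(t)=\frac{n^{1/2}h^{\beta+j+1/2}}{g(t)^{1/2}}\big[\hat f_n^{(j)}(t)-E\{\hat f_n^{(j)}(t)\}\big],\qquad t\in[0,1].$$

We work under three conditions.

*Assumption 1.* The function $\Phi_k$ is real, symmetric, of bounded variation, supported on $[-1,1]$ and not almost everywhere 0.

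*Assumption 2.* $\|h^\beta K_n^{(j)}-K^{(j)}\|_2=o\{1/\log(1/h)\}$.

*Assumption 3.* The density $g$ is bounded, $\inf_{[0,1]}g>0$, and $g^{1/2}$ has a bounded derivative.

**Theorem 1.** Suppose that assumptions 1–3 hold, that $h\to0$ and that $nh/\log^3(n)\to\infty$. Then, for every $x\in\mathbb R$,

$$P\Big[\{2\log(1/h)\}^{1/2}\big(\|Y_n^{(j)}\|_{[0,1]}/C_{K,1}^{1/2}-d_n\big)<x\Big]\to\exp\{-2\exp(-x)\}, \tag{6}$$

where

$$d_n=\{2\log(1/h)\}^{1/2}+\frac{\log\{C_{K,2}^{1/2}/(2\pi)\}}{\{2\log(1/h)\}^{1/2}}.$$

Assumption 1 of Bissantz *et al.* (2007), which asks for a flat top kernel with three-times differentiable $\Phi_k$, implies our assumption 1. Their assumption 3, part (a), is our assumption 3. Their assumption 2, part (b), requires that, for some $\delta>0$,

$$\int_{|x|\ge e}|h^\beta K_n^{(j+1)}(x)-K^{(j+1)}(x)|\,|x|^{1/2}(\log\log|x|)^{1/2}\,dx=O(h^{1/2+\delta}). \tag{7}$$

**Corollary 1.** Under assumption 1, condition (7) implies assumption 2. Hence theorem 1 contains theorem 1 of Bissantz *et al.* (2007), for all the derivatives and bandwidths that are allowed there.

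### 3.1. Remark 1 (what the proof uses)

Apart from elementary Fourier analysis and probability, we quote only Esseen's smoothing inequality, which is stated as inequality (12). If the strong approximation and the Gaussian extreme value theorem are taken for granted, the original derivation occupies less space than Appendix A. The simplification is that both theorems, with their long proofs, are no longer needed. The same is true of stochastic integration and of the law of the iterated logarithm.

The bandwidth condition also receives a direct explanation. It is Cramér's condition that the level, which is of order $\log(1/h)^{1/2}$, be small compared with the sixth root of the local sample size $nh$. Compare Anderson *et al.* (1997) on maxima of Poisson variables.

### 3.2. Remark 2 (the assumptions)

Assumptions 2, part (a), and 3, part (b), of Bissantz *et al.* (2007) are not used, and no derivative of $\Phi_\psi$ is required. Indeed, under assumption 1, assumption 2 holds whenever $t^\beta\Phi_\psi(t)-C_\varepsilon=o\{1/\log(t)\}$. In that case $h^\beta/\Phi_\psi(t/h)-t^\beta/C_\varepsilon$ is uniformly bounded on $[0,h^{1/2}]$ and uniformly $o\{1/\log(1/h)\}$ on $[h^{1/2},1]$, and Parseval's formula gives the claim.

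## Appendix A

### A.1. Proof of theorem 1

Lemma 1 is an exponential inequality, which we use in lemma 2 to pass to a Poisson sum with short-range dependence. Lemma 3 gives the marginal tail of this sum and lemma 4 the shape of its peaks. Lemma 5 counts the peaks.

Put

$$a=\{2\log(1/h)\}^{1/2},\qquad \lambda=C_{K,2},\qquad u_x=d_n+x/a.$$

For large $n$ we have $1/h\le n$, and so

$$e^{-a^2/2}=h,\qquad a^2\le2\log(n),\qquad(nh)^{-1/2}=o(a^{-3}). \tag{8}$$

Let $X,X_1,X_2,\dots$ be independent with density $g$. The letter $C$ denotes constants that do not depend on $n$. Functions, points and intervals may depend on $n$. Our estimates hold along arbitrary sequences of these objects, and therefore uniformly over any family that satisfies the hypotheses uniformly.

**Lemma 1.** Let $N$ be either a non-random integer $\nu\ge0$ or a Poisson variable with mean $\nu$, independent of the $X_i$. On a compact interval $J$ let

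$$U(s)=\sum_{i\le N}F(s,X_i)-\nu E\{F(s,X)\},$$

where $F$ is differentiable in $s$. Fix $0<\sigma<\tau$ and suppose that, uniformly in $s\in J$ and $y\in\mathbb R$,

$$|F(s,y)|+|\partial_sF(s,y)|=o(1/a),\qquad\nu E\{F(s,X)^2\}\le\sigma^2+o(1),\qquad\nu E[\{\partial_sF(s,X)\}^2]=O(1).$$

Then $P(\|U\|_J>\tau a)\le(1+|J|)\,h^{\tau^2/\sigma^2-o(1)}$.

*Proof.* For a bounded function $\phi$,

$$\log E\exp\Big[\sum_{i\le N}\phi(X_i)-\nu E\{\phi(X)\}\Big]\le\nu E\{e^{\phi(X)}-1-\phi(X)\}\le\tfrac12e^{\|\phi\|_{\mathbb R}}\,\nu E\{\phi(X)^2\}.$$

The first step is an equality for Poisson $N$, and it follows from $\log(z)\le z-1$ for non-random $N$. Let $\theta=\tau a/\sigma^2$, and take $\phi=\theta F(s,\cdot)$ and $\phi=\theta F(s,\cdot)+\partial_sF(s,\cdot)$. This shows that both $e^{\theta U(s)}$ and $e^{\theta U(s)+U'(s)}$ have mean at most $\exp[\{1+o(1)\}\theta^2\sigma^2/2]$.

Let $s_0$ be the left end point of $J$. Since $U$ is Lipschitz and $U'\le e^{U'}$,

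$$\sup_Je^{\theta U}\le e^{\theta U(s_0)}+\theta\int_Je^{\theta U(s)+U'(s)}\,ds.$$

Markov's inequality gives

$$P\Big(\sup_JU>\tau a\Big)\le(1+\theta|J|)\exp\Big[-\{1+o(1)\}\frac{\tau^2a^2}{2\sigma^2}\Big].$$

The same holds for $-U$. It remains to note that $e^{-a^2/2}=h$ and $2\theta=h^{-o(1)}$. $\square$

We now truncate the kernel. Let $L=K^{(j)}/C_{K,1}^{1/2}$ and $L_n=h^\beta K_n^{(j)}/C_{K,1}^{1/2}$, so that $\|L\|_2=1$ and $\|L'\|_2^2=\lambda$. The Fourier transform of each derivative $L^{(l)}$ has compact support and bounded variation, whence $L^{(l)}(x)=O\{1/(1+|x|)\}$. Choose a smooth function $\chi$ that equals 1 on $[-\frac12,\frac12]$ and 0 outside $(-1,1)$, and put

$$R=a^5,\qquad\kappa=\frac{L\,\chi(\cdot/R)}{\|L\,\chi(\cdot/R)\|_2}.$$

For $0\le l\le3$ the functions $\kappa^{(l)}$ and $L_n^{(l)}$ are uniformly bounded, and

$$\|\kappa^{(l)}-L^{(l)}\|_2=O(R^{-1/2})=o(a^{-2}),\qquad\|L_n^{(l)}-L^{(l)}\|_2=o(a^{-2}). \tag{9}$$

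For $\kappa$ this follows from the decay of $L$ and its derivatives. For $L_n$ it follows from assumption 2: if the Fourier transform of $\Delta\in L_2(\mathbb R)$ is supported on $[-1,1]$, then the $L_2$-norm and the supremum norm of every $\Delta^{(l)}$ are at most $\|\Delta\|_2$.

From now on $N$ is Poisson with mean $n$, independent of the $X_i$. For a smooth function $A$ that vanishes outside $[-a^7,a^7]$ and for $-1\le s\le1/h+1$, define

$$F_A(s,y)=\frac{A(s-y/h)}{\{nh\,g(y)\}^{1/2}},\qquad S_A(s)=\sum_{i\le N}F_A(s,X_i)-nE\{F_A(s,X)\},\qquad S=S_\kappa, \tag{10}$$

with $F_A=0$ where the numerator vanishes. Elsewhere $|y-hs|\le ha^7\to0$, so $g(y)$ is bounded away from 0 by assumption 3. Consequently

$$|F_A|\le C(nh)^{-1/2}\|A\|_{\mathbb R},\qquad nE\{F_A(s,X)^2\}=\|A\|_2^2. \tag{11}$$

Moreover $S_A$ is linear in $A$, $S_A'=S_{A'}$ and $S_A(s+t)=S_{A(\cdot+t)}(s)$.

**Lemma 2.** $\displaystyle\sup_{0\le s\le1/h}\big|Y_n^{(j)}(hs)/C_{K,1}^{1/2}-S(s)\big|=o_P(1/a)$.

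*Proof.* By equation (3), $Y_n^{(j)}(hs)/C_{K,1}^{1/2}$ is the centred sum of $G(s,X_i)$ over $i\le n$, where

$$G(s,y)=L_n(s-y/h)/\{nh\,g(hs)\}^{1/2}.$$

Put $D=G-F_\kappa$ and $\rho_s(v)=\{g(hs-hv)/g(hs)\}^{1/2}$. Assumption 3 gives $\rho_s\le C$ and $|\rho_s(v)-1|\le Ch|v|$. Hence, by expression (9),

$$nE\{D(s,X)^2\}=\|(L_n-\kappa)\rho_s+\kappa(\rho_s-1)\|_2^2\le C(\|L_n-\kappa\|_2+hR)^2=o(a^{-4}).$$

The derivative $\partial_sD$ has the same form as $D$, with $L_n'$ and $\kappa'$ in place of $L_n$ and $\kappa$, plus a term $O(h)\,G$. It therefore also satisfies $nE[\{\partial_sD(s,X)\}^2]=o(a^{-4})$. Further, $|D|+|\partial_sD|=o(a^{-3})$ by expression (8). Apply lemma 1 to $a^2D$, with $n$ summands, $J=[0,1/h]$, $\tau=2\sigma$ and $\sigma$ arbitrarily small. It shows that replacing $G$ by $F_\kappa$ changes the centred sum by $o_P(1/a)$, uniformly in $s$.

The resulting process differs from $S(s)$ by $(N-n)E\{F_\kappa(s,X)\}$, plus or minus a centred sum of $\nu=|N-n|$ terms $F_\kappa(s,X_i)$. Since $|E\{F_\kappa(s,X)\}|\le C(nh)^{-1/2}hR$, the first part is uniformly $O_P(h^{1/2}R)=o_P(1/a)$. For the second part, condition on $N$. With probability tending to 1 we have $\nu\le n^{2/3}$, and then

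$$\nu E[\{a^2F_\kappa(s,X)\}^2]\le a^4n^{-1/3}\to0,$$

and likewise for the derivative. Lemma 1, applied to $a^2F_\kappa$ as before, shows that this part is uniformly $o_P(1/a)$ as well. $\square$

We recall Esseen's smoothing inequality (Petrov (1975), chapter V, theorem 2). If $H$ is a distribution function with characteristic function $\varphi$, and $H_0$ is the standard normal distribution function, then for all $T>0$, with an absolute constant $C$,

$$\|H-H_0\|_{\mathbb R}\le C\int_{-T}^T\frac{|\varphi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac CT. \tag{12}$$

**Lemma 3.** For fixed $x$, uniformly in $s\in[-1,1/h+1]$,

$$P\{|S(s)|>u_x\}\sim\frac{2h}a\Big(\frac{2\pi}\lambda\Big)^{1/2}e^{-x}.$$

*Proof.* Write $F=F_\kappa(s,X)$ and $u=u_x\sim a$. For complex $z$ we have $E\{e^{zS(s)}\}=e^{\Lambda(z)}$, where $\Lambda(z)=nE(e^{zF}-1-zF)$. Since $nE(F^2)=1$ and $|F|=o(a^{-3})$,

$$\Lambda'(z)-z=nE\{F(e^{zF}-1-zF)\}=o(1/a)\qquad\text{uniformly for }|z|=O(a). \tag{13}$$

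In particular $\Lambda(u)=u^2/2+o(1)$. Let $H$ be the distribution function of $S(s)-u$ under the tilted measure $e^{uS(s)-\Lambda(u)}\,dP$. By equation (13), for any fixed $M$ its characteristic function satisfies

$$\exp\{\Lambda(u+it)-\Lambda(u)-itu\}=e^{-t^2/2}\{1+o(|t|/a)\},\qquad|t|\le Ma.$$

Inequality (12) with $T=Ma$ and $M$ arbitrarily large gives $\|H-H_0\|_{\mathbb R}=o(1/a)$. Therefore

$$P\{S(s)>u\}=e^{\Lambda(u)-u^2}\int_0^\infty ue^{-uy}\{H(y)-H(0)\}\,dy\sim\frac{e^{-u^2/2}}{(2\pi)^{1/2}a}.$$

The same argument applies to $-S(s)$. By the definition of $d_n$, $e^{-u^2/2}\sim2\pi\lambda^{-1/2}he^{-x}$. $\square$

In the next two lemmas $\eta>0$ is small and fixed. The constants in terms $O(\eta)$ and $C\eta$ depend only on $L$.

**Lemma 4.** Fix $x$, and let $J\subset[-1,1/h+1]$ be a compact interval with $|J|\le3a^6$. There is a $c=c(\eta)>0$ such that, outside an event of probability $O(h^{1+c})$, the set

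$$\mathcal E=\{s\in J:|S(s)|>u_x\}$$

is either empty or an interval of length less than 1 on which $|S|''=-\lambda a\{1+O(\eta)\}$.

*Proof.* Suppose that $A$ and $A'$ are bounded in the supremum norm and in $L_2$, and that $\|A\|_2\le\sigma+o(1)$. By lemma 1 and expression (11), for any fixed $\tau>\sigma$ we have $\|S_A\|_J\le\tau a$ outside an event of probability $O(h^{1+c})$, where $c>0$ depends only on $\tau/\sigma$. We use this three times. Put

$$M=1+\lambda^{1/2}+\|L''+\lambda L\|_2^2,\qquad t_0=\eta^2/(2M).$$

First, $A=\kappa'$ gives

$$|S'|\le Ma\quad\text{on }J. \tag{14}$$

Secondly, $L''+\lambda L$ is orthogonal to $L$. The $L_2$-norms of $A=\kappa\pm\eta(\kappa''+\lambda\kappa)$ therefore tend to $(1+\eta^2\|L''+\lambda L\|_2^2)^{1/2}<1+M\eta^2$, which gives

$$|S|+\eta|S''+\lambda S|\le(1+M\eta^2)a\quad\text{on }J. \tag{15}$$

Thirdly, $t\mapsto\int L(v)L(v+t)\,dv$ is the characteristic function of the probability density $|\Phi_L|^2/(2\pi)$, so its modulus is bounded away from 1 for $t\ge t_0$. Hence there is a $\gamma\in(0,\frac13)$ with $\|L\pm L(\cdot+t)\|_2\le2-3\gamma$ for all $t\ge t_0$. Take $\tau=2-2\gamma$ and $A=\kappa\pm\kappa(\cdot+t)$, where $t$ runs through those of the points $t_0+l\gamma/M$, $l=0,1,\dots$, that do not exceed $|J|$. There are $O(a^6)$ of them, so a union bound only requires us to decrease $c$. By inequality (14), passing from this grid to all $t\ge t_0$ costs at most $\gamma a$. Thus

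$$|S(s)|+|S(s')|\le(2-\gamma)a\qquad\text{for }s,s'\in J\text{ with }|s-s'|\ge t_0. \tag{16}$$

Now assume inequalities (14)–(16), let $n$ be large and let $s,s'\in\mathcal E$. Since $u_x\sim a$, inequality (16) forces $|s-s'|<t_0<1$. By inequality (14), on the closed segment between $s$ and $s'$ we have

$$|S|\ge u_x-Mt_0a\ge(1-\eta^2)a.$$

On this segment, inequality (15) then gives $|S|=a\{1+O(\eta)\}$ and $|S''+\lambda S|\le(M+1)\eta a$, so that $|S|''=-\lambda a\{1+O(\eta)\}$. As $\eta$ is small, $|S|$ is concave on the segment, which therefore lies in $\mathcal E$. $\square$

**Lemma 5.** Fix $x$, and let $I\subset[0,1/h]$ be a compact interval with $|I|\to\infty$ and $|I|\le2a^6$. Then

$$P(\|S\|_I>u_x)\sim2e^{-x}h|I|.$$

*Proof.* Let $J$ be $I$ extended by 1 at each end. For $B=I$ and $B=J$ define

$$V(s)=a\{|S(s)|-u_x\},\qquad W(B)=\frac a\pi\Big(\frac\lambda2\Big)^{1/2}\int_Bw\{V(s)\}\,ds,$$

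where $w(y)=y^{-1/2}$ for $y>\eta^3$ and $w(y)=0$ otherwise.

The event $V(s)>y$ is the event $|S(s)|>u_{x+y}$. By lemma 3, the conditional law of $V(s)$ given $V(s)>0$ therefore tends to the standard exponential law, along any sequence of points $s$. The function $w$ is bounded and has a single discontinuity, and $|J|\sim|I|$. Hence, by lemma 3 and Fubini's theorem,

$$E\{W(I)\}\sim E\{W(J)\}\sim2e^{-x}h|I|\,b_\eta,\qquad b_\eta=\pi^{-1/2}\int_{\eta^3}^\infty y^{-1/2}e^{-y}\,dy. \tag{17}$$

Note that $b_\eta\to1$ as $\eta\to0$.

Next we evaluate $W$ outside the exceptional event of lemma 4. If $\|S\|_I\le u_x$, then $W(I)=0$. Otherwise $\mathcal E$ meets $I$, so its end points lie in the interior of $J$ and $V$ vanishes at both. On $\mathcal E$ we have $V''=-\lambda a^2\{1+O(\eta)\}$. Let $m$ be the maximum of $V$ on $\mathcal E$, attained at $s_*$. Since $V'$ has constant sign on each side of $s_*$,

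$$V'(s)^2=2\int_{s_*}^sV''(t)V'(t)\,dt=2\lambda a^2\{m-V(s)\}\{1+O(\eta)\},\qquad s\in\mathcal E.$$

Substituting $y=V(s)$ on each side of $s_*$ gives

$$W(J)=\frac{1+O(\eta)}\pi\int_0^m\frac{w(y)}{(m-y)^{1/2}}\,dy.$$

The integral is 0 if $m\le\eta^3$, and otherwise it equals $\pi-2\arcsin\{(\eta^3/m)^{1/2}\}$. It is thus always at most $\pi$, and it is at least $\pi(1-\eta)$ when $m\ge\eta$. We conclude that

$$W(I)\le(1+C\eta)\,\mathbf 1(\|S\|_I>u_x),\qquad W(J)\ge(1-C\eta)\,\mathbf 1(\|S\|_I>u_{x+\eta}). \tag{18}$$

Now take expectations. We always have $0\le W(I)\le W(J)=O(a^7)$, so the exceptional event contributes only $O(a^7h^{1+c})=o(h)$. Use expression (17), and replace $x$ by $x-\eta$ in the second of inequalities (18). This yields

$$\frac{b_\eta}{1+C\eta}\le\liminf_{n\to\infty}\frac{P(\|S\|_I>u_x)}{2e^{-x}h|I|}\le\limsup_{n\to\infty}\frac{P(\|S\|_I>u_x)}{2e^{-x}h|I|}\le\frac{e^\eta\,b_\eta}{1-C\eta}.$$

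Let $\eta\to0$. $\square$

To finish the proof of theorem 1, divide $[0,1/h]$ into $q=\lfloor1/(ha^6)\rfloor$ intervals of equal length $1/(hq)\sim a^6$. Split each into a block followed by a gap of length $2R=2a^5$. By lemma 5, the probability that $|S|$ exceeds $u_x$ in some gap is $O(qhR)=O(1/a)$.

The points $X_i/h$, $i\le N$, form a Poisson process, and $S(s)$ depends only on the points at distance less than $R$ from $s$. The restrictions of $S$ to different blocks are therefore independent. Applying lemma 5 to the blocks gives

$$P(\|S\|_{[0,1/h]}\le u_x)=\Big\{1-\frac{2e^{-x}+o(1)}q\Big\}^q+o(1)\to\exp(-2e^{-x}).$$

Thus $a(\|S\|_{[0,1/h]}-d_n)$ converges in law, and the limiting distribution function $\exp(-2e^{-x})$ is continuous. Lemma 2 and Slutsky's lemma give expression (6). $\square$

### A.2. Proof of corollary 1

Let $\Delta=h^\beta K_n^{(j)}-K^{(j)}$, so that $\Delta'=h^\beta K_n^{(j+1)}-K^{(j+1)}$. By the Riemann–Lebesgue lemma $\Delta$ vanishes at infinity. Hence $|\Delta(x)|\le\int_{|y|>|x|}|\Delta'(y)|\,dy$. Minkowski's integral inequality and condition (7) give

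$$\|\Delta\,\mathbf 1_{\{|x|>3\}}\|_2\le\int_{|y|>3}(2|y|)^{1/2}|\Delta'(y)|\,dy=O(h^{1/2+\delta}).$$

Assumption 2 now follows from a classical fact (see Slepian and Pollak (1961)): all $\Delta\in L_2(\mathbb R)$ with Fourier transform supported on $[-1,1]$ satisfy

$$\|\Delta\|_2\le C\,\|\Delta\,\mathbf 1_{\{|x|>3\}}\|_2 .$$

We include its proof. If it failed, there would be such functions $\Delta_l$ with $\|\Delta_l\|_2=1$ and $\|\Delta_l\mathbf 1_{\{|x|>3\}}\|_2\to0$. Since $|\Delta_l|\le1$ and $|\Delta_l'|\le1$, a subsequence would converge uniformly on $[-3,3]$, and hence in $L_2(\mathbb R)$, to a function of norm 1 that vanishes outside $[-3,3]$. The Fourier transform of this function would be entire, not identically 0, and equal to 0 on $\mathbb R\setminus[-1,1]$, which is impossible. $\square$
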